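# A Short Proof of the Bias and Variance Formulas for Kernel Density Estimates with Missing Group Membership

Claude

*Autonomous unpublished manuscript*

## Abstract

When group membership is missing at random, the density within a group can be estimated by kernel smoothing with inverse probability weights. Tang, He and Gunzler derived the asymptotic bias and variance of this estimate from a system of estimating equations. We give a direct proof, based on a ratio identity and the Cauchy–Schwarz inequality, and correct a conditioning in their variance constant. The verification probabilities are bounded away from zero. They are either known or fitted by a correctly specified, nondegenerate logistic model with square integrable covariates. The proof covers both fixed and shrinking bandwidths. As a supplement, we expand the exact mean and variance, assuming bounded covariates when the weights are fitted.

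**Keywords:** kernel density estimate; inverse probability weighting; missing at random; verification bias

## 1 Introduction

Kernel smoothing is a standard way to estimate a density, and its theory for completely observed samples is classical [9, 14]. In diagnostic studies one often wants the density of a test score among diseased subjects, although disease status is verified for only part of the sample. If the chance of verification depends on the score or on other covariates, the verified subjects need not be representative.

Tang, He and Gunzler [12] addressed this problem with the inverse probability weights of [6]. Their main result, Theorems 1 and 2 of [12], gives the asymptotic bias and variance of the weighted estimate. The answer is the same whether the weights are known or fitted by logistic regression. Their proof stacks estimating equations for the smoothed density, the prevalence and the regression coefficients, applies the general theory of such equations, and extracts one entry of a block sandwich matrix. The final matrix calculation and the behavior of that entry for small bandwidths are stated without details.

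Related work treats missing values of the smoothed variable itself [2, 3, 15] and imputation of the missing memberships [7]. That a parameter estimated at rate $n^{-1/2}$ has little effect on a kernel estimate is also a familiar principle; see, for example, [4].

In this paper we prove the two theorems without the stacked system or its sandwich matrix. Centering the kernel values turns the error into an exact ratio whose denominator tends to one, so the estimated prevalence needs no further analysis. Fitting the weights multiplies each term of the ratio by a factor close to one, and a single Cauchy–Schwarz bound shows that these factors are negligible. The only limit theorems used are the law of large numbers and the central limit theorem. The individual devices are not new. Centering a ratio is standard in survey sampling, the control of the largest covariate is as in empirical likelihood [8], and the treatment of the logistic fit follows [1].

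Section 2 reviews the complete data facts that we need. Section 3 states the theorems and reduces them to a lemma on limiting distributions. Section 4, which the main proof does not use, treats exact moments and the bandwidth. Section 5 is a discussion, and the proofs are completed in the appendix.

## 2 Kernel Smoothing with Complete Data

Let $(\mathbf x_i,T_i,D_i)$, $i=1,\dots,n$, be i.i.d., where $\mathbf x_i$ is a covariate vector, $T_i$ is a real outcome, and $D_i\in\{0,1\}$ indicates the group of interest. We drop the subscript for a generic subject. Let $p=\Pr(D=1)>0$, let $f$ be the density of $T$ given $D=1$, and write $R(g)=\int g^2$. Assume that $f'$ is locally absolutely continuous, with

$$R(f'')<\infty. \tag{1}$$

The kernel $K$ is a symmetric probability density with

$$\mu_2(K)=\int u^2K(u)\,du<\infty,\qquad R(K)<\infty. \tag{2}$$

When the bandwidth $h$ varies with $n$, it is nonrandom and satisfies

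$$h\to0,\qquad nh\to\infty. \tag{3}$$

Put $K_h(u)=K(u/h)/h$. The complete data estimate averages $K_h(t-T_i)$ over the subjects with $D_i=1$. Each of these terms has conditional mean $f_h(t)=\int K(u)f(t+hu)\,du$.

We need two classical facts. First, $f$ is bounded, and hence so is $f_h$. Indeed, for $0\le u\le1$,

$$|f(s+u)+f(s-u)-2f(s)|=\Big|\int_{-u}^{u}(u-|y|)f''(s+y)\,dy\Big|\le R(f'')^{1/2},$$

and integration over $u$ gives $2f(s)\le1+R(f'')^{1/2}$.

Second, if $f''(t)$ exists, then $q(y)=\{f(t+y)-f(t)-yf'(t)\}/y^2$ is bounded and tends to $f''(t)/2$ as $y\to0$. By dominated convergence,

$$f_h(t)-f(t)=h^2\int u^2K(u)q(hu)\,du=\tfrac12h^2\mu_2(K)f''(t)+o(h^2). \tag{4}$$

## 3 Kernel Smoothing with Incomplete Data

Let $V_i$ indicate that $D_i$ is observed, the vectors $(\mathbf x_i,T_i,D_i,V_i)$ being i.i.d. Put $\pi_i=\Pr(V_i=1\mid T_i,\mathbf x_i)$ and assume that, for a constant $\pi_0$,

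$$V\perp D\mid(T,\mathbf x),\qquad \pi\ge\pi_0>0. \tag{5}$$

The estimates with known and fitted probabilities are

$$\tilde f(t)=\frac{\sum_i D_iV_i\pi_i^{-1}K_h(t-T_i)}{\sum_i D_iV_i\pi_i^{-1}},\qquad 
\hat f(t)=\frac{\sum_i D_iV_i\hat\pi_i^{-1}K_h(t-T_i)}{\sum_i D_iV_i\hat\pi_i^{-1}}. \tag{6}$$

For $\hat f$ we assume the logistic model with its usual regularity conditions:

$$\operatorname{logit}\pi=\beta^\top\mathbf x,\qquad E|\mathbf x|^2<\infty,\qquad J=E[\pi(1-\pi)\mathbf x\mathbf x^\top]\ \text{is nonsingular}. \tag{7}$$

Here $\mathbf x$ may include a constant and $T$, and $\operatorname{logit}\hat\pi_i=\hat\beta^\top\mathbf x_i$, where $\hat\beta$ is the maximum likelihood estimate. The regularity of the logistic fit and the finiteness of $R(K)$ are left implicit in [12]. An estimate is set to zero when it is undefined.

Define

$$c(t)=E[\pi^{-1}\mid T=t,\ D=1],\qquad v=\frac{c(t)f(t)R(K)}{p}, \tag{8}$$

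using a version of $c$ with values in $[1,1/\pi_0]$. Throughout, $t$ is a fixed Lebesgue point of $c$ at which $f''(t)$ exists. Almost every $t$ qualifies, as does every $t$ at which $c$ is continuous and $f''$ exists.

As in [12], *asymptotic* bias and variance refer to the center and variance of the normal approximation to an estimate. There, $n\to\infty$ with $h$ fixed, and then $h\to0$. We prove the theorems both in that sense and under (3). Lemma 3 spells out the two meanings.

### Theorem 1

*Under (1), (2) and (5), the estimate $\tilde f(t)$ has*

$$\begin{aligned}\text{asymptotic bias}&=\tfrac12h^2\mu_2(K)f''(t)+o(h^2),\\ \text{asymptotic variance}&=\frac{c(t)}{nph}f(t)R(K)+o\Big(\frac1{nh}\Big).\end{aligned} \tag{9}$$

### Theorem 2

*Under (1), (2), (5) and (7), the formulas (9) also hold for $\hat f(t)$.*

The theorems in [12] print $c(t)$ without the condition $D=1$, although the lemma behind them includes it. The two versions agree when $\pi$ depends on $T$ alone, but in general the condition is needed. For example, let $D$ equal a fair binary covariate independent of $T$, with $\pi=1/2$ when $D=1$ and $\pi=1/4$ otherwise. Then $\tilde f$ is an ordinary kernel estimate from a Binomial$(n,1/4)$ number of subjects, so its asymptotic variance is $4f(t)R(K)/(nh)$. Definition (8) gives the factor $4$, whereas the printed version gives $6$.

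Both theorems follow from (4) and the next lemma, which identifies the center as $f_h(t)$ and the variance as $\{v+o(1)\}/(nh)$. Its proof is in the appendix.

### Lemma 3

*(a) Assume the conditions of Theorem 1. Under (3),*

$$\sqrt{nh}\,\{\tilde f(t)-f_h(t)\}\xrightarrow{d}N(0,v). \tag{10}$$

*For fixed $h$,*

$$\sqrt n\,\{\tilde f(t)-f_h(t)\}\xrightarrow{d}N(0,\sigma_1^2(h)),\qquad\text{where }\lim_{h\to0}h\sigma_1^2(h)=v. \tag{11}$$

*(b) Under the conditions of Theorem 2, both statements hold for $\hat f(t)$, with $\sigma_1^2(h)$ replaced by some $\sigma_2^2(h)\le\sigma_1^2(h)$.*

The last inequality is an instance of the known gain from estimating the weights [10, 11].

## 4 Exact Moments and Bandwidth Selection

Convergence in distribution does not control the mean squared error (MSE), which is used to choose the bandwidth. The following supplement does.

### Theorem 4

*Under (3) and the conditions of Theorem 1,*

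$$\begin{aligned}E\tilde f(t)-f(t)&=\tfrac12h^2\mu_2(K)f''(t)+o(h^2)+O(n^{-1}),\\ \operatorname{Var}\tilde f(t)&=\frac{v}{nh}+o\Big(\frac1{nh}\Big).\end{aligned} \tag{12}$$

*If also (7) holds and $\mathbf x$ is bounded, then (12) holds for $\hat f(t)$. For known weights we have, more precisely,*

$$E\tilde f(t)-f_h(t)=\frac{f(t)\{c_0-c(t)\}}{np}+o(n^{-1}),\qquad c_0=E[\pi^{-1}\mid D=1]. \tag{13}$$

In these cases (9) therefore describes the exact moments whenever $nh^2\to\infty$. Some such restriction is necessary. If $h=n^{-3/4}$ and $f(t)\{c_0-c(t)\}\ne0$, then (3) holds but (13) dominates $h^2$. So under (3) alone, the bias in (9) cannot be read as the exact bias.

The extra term is negligible in the MSE. Adding the squared bias to the variance gives the following.

### Corollary 5

*In each case covered by Theorem 4,*

$$\mathrm{MSE}(t;h)=\tfrac14h^4\mu_2(K)^2f''(t)^2+\frac{v}{nh}+o\Big(h^4+\frac1{nh}\Big).$$

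*If $f(t)f''(t)\neq0$, the sum of the two leading terms is smallest at $h=[v/\{n\mu_2(K)^2f''(t)^2\}]^{1/5}$.*

## 5 Discussion

The proof shows why fitting the weights leaves the leading variance unchanged. After multiplication by $\sqrt h$, a centered kernel term has bounded second moment, while its first absolute moment tends to zero. It is therefore asymptotically orthogonal to every fixed square integrable variable, including the logistic score.

Bounded covariates are needed only for the exact moments of $\hat f$. We have not determined how far that assumption can be weakened.

## Appendix

A bar denotes an average over the $n$ subjects, and $f_h=f_h(t)$. Put

$$W=\frac{DV}{p\pi},\qquad Z=K_h(t-T),\qquad Y=W(Z-f_h).$$

By (5), $E[V\mid D,T,\mathbf x]=\pi$. Hence $EW=1$, $E[WZ]=f_h$, $EY=0$ and $E|Y|\le2f_h$. Likewise, as $h\to0$,

$$hE[W^2Z^2]=\frac1p\int K(u)^2(cf)(t+hu)\,du\to v.$$

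This is dominated convergence: $cf$ is bounded, and at a Lebesgue point $(cf)(t+hu)\to(cf)(t)$ in measure on bounded intervals of $u$. Since $Y-WZ$ is bounded uniformly in $h$,

$$hEY^2\to v. \tag{14}$$

### Proof of Lemma 3 (a)

We have $\overline W\to1$ in probability and, when $\overline W>0$,

$$\tilde f(t)-f_h=\overline Y/\,\overline W .$$

The central limit theorem and (14) give (11), with $\sigma_1^2(h)=EY^2$.

For (10), it remains to check Lindeberg's condition [13, Proposition 2.27] for the summands $\sqrt{h/n}\,Y_i$. There is a constant $C$ with $|Y|\le CD\max(Z,1)$. So for each $\varepsilon>0$ and all large $n$,

$$hE\big[Y^2;\ |Y|>\varepsilon\sqrt{n/h}\,\big]\le C^2\sup f\int_{\{CK>\varepsilon\sqrt{nh}\}}K(u)^2\,du\to0.\qquad\square$$

### Proof of Lemma 3 (b)

Let $\Delta=\hat\beta-\beta$, $S=\overline{(V-\pi)\mathbf x}$ and $M=\max_i|\mathbf x_i|$. Since $E|\mathbf x|^2<\infty$, we have $n\Pr(|\mathbf x|>\varepsilon\sqrt n)\to0$, and so $M=o_p(\sqrt n)$. We use the textbook expansion for logistic regression, proved below for completeness:

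$$\Delta=J^{-1}S+o_p(n^{-1/2})=O_p(n^{-1/2}). \tag{15}$$

In particular, $\delta=M|\Delta|=o_p(1)$. Directly from (6) and (7),

$$\hat f(t)-f_h=\frac{\overline{rY}}{\overline{rW}},\qquad r_i=\frac{\pi_i}{\hat\pi_i}=1+(1-\pi_i)\big(e^{-\Delta^\top\mathbf x_i}-1\big). \tag{16}$$

When $\delta\le1$, we have $|r_i-1|\le2|\Delta||\mathbf x_i|\le2\delta$ for every $i$. Thus $\overline{rW}\to1$ in probability, and only the numerator matters.

Splitting at $|\mathbf x|=h^{-1/4}$ and using the Cauchy–Schwarz inequality and (14), we obtain, as $h\to0$,

$$\sqrt h\,E|\mathbf xY|\le2h^{1/4}f_h+\Big\{hEY^2\cdot E\big[|\mathbf x|^2;\ |\mathbf x|>h^{-1/4}\big]\Big\}^{1/2}\to0. \tag{17}$$

Under (3), Markov's inequality now gives, on the event $\delta\le 1$,

$$\sqrt{nh}\,\big|\overline{rY}-\overline Y\big|\le2\sqrt n|\Delta|\cdot\sqrt h\;\overline{|\mathbf xY|}=o_p(1).$$

So (10) holds for $\hat f$ by the proof of part (a).

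For fixed $h$, (16) gives $r_i=1-(1-\pi_i)\Delta^\top\mathbf x_i+O(\delta|\Delta||\mathbf x_i|)$ when $\delta\le1$. By (15) and the law of large numbers,

$$\overline{rY}=\overline Y-a^\top J^{-1}S+o_p(n^{-1/2}),\qquad a=E[(1-\pi)\mathbf xY].$$

The score $(V-\pi)\mathbf x$ has mean zero and variance $J$. Its covariance with $Y$ is $a$, because $VY=Y$. The central limit theorem therefore gives a normal limit with

$$\sigma_2^2(h)=EY^2-a^\top J^{-1}a .$$

By (17), $h|a|^2\to0$, and so $h\sigma_2^2(h)\to v$. $\square$

### Proof of (15)

This is the concavity argument of [1]. Let $S(u)$ and $-H(u)$ be the gradient and Hessian of the average log-likelihood at $\beta+u$. Then $S(0)=S$ and $H:=H(0)=\overline{\pi(1-\pi)\mathbf x\mathbf x^\top}$. The derivative of $\log\{\pi(1-\pi)\}$ in the linear predictor is $1-2\pi\in[-1,1]$, so

$$e^{-M|u|}H\preceq H(u)\preceq e^{M|u|}H,\qquad S(u)=S-\int_0^1H(su)u\,ds.$$

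Let $\lambda$ be the smallest eigenvalue of $H$, and suppose that $3M|S|<\lambda$. The log-likelihood is then strictly concave. On the ball $|u|\le1/M$,

$$u^\top S(u)\le|u|\,(|S|-\lambda|u|/3),$$

which is negative on the boundary. The maximum over the ball is thus attained in the interior, and the maximizer is $\Delta$. Putting $S(\Delta)=0$ in the last two displays yields

$$|\Delta|\le3|S|/\lambda,\qquad|S-H\Delta|\le2M\|H\|\,|\Delta|^2. \tag{18}$$

Now $H\to J$ in probability, $S=O_p(n^{-1/2})$ and $M=o_p(\sqrt n)$. Hence $3M|S|<\lambda$ with probability tending to one, and (18) gives (15). $\square$

This completes the proofs of Theorems 1 and 2.

### Proof of Theorem 4

Write either estimate as $\overline{\rho WZ}$, where $\rho_i=r_i/\overline{rW}$. Take $r_i=1$ for $\tilde f$, and $\rho_i=0$ when the estimate is undefined. The $\rho_i$ do not depend on $h$. If $W_i>0$, then $W_i\ge1$ and $\rho_iW_i\le n$, so $0\le\rho_i\le n$.

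For $\tilde f$, let $U=\overline W-1$. For $\hat f$, let $U$ also list the entries of $S$, $H-J$ and $G-EG$, where $G=\overline{(1-\pi)W\mathbf x}$. In both cases $U$ is an average of bounded, centered, i.i.d. vectors.

Fix a sufficiently small $\varepsilon>0$ and suppose that $|U|\le\varepsilon$. For $\hat f$, (18) gives $\Delta=J^{-1}S+O(|U|^2)$, and hence

$$r_i=1-(1-\pi_i)\mathbf x_i^\top J^{-1}S+O(|U|^2),\qquad\overline{rW}=\overline W-(EG)^\top J^{-1}S+O(|U|^2).$$

For both estimates, therefore,

$$\rho_i=1+\ell(\mathbf x_i)^\top U+O(|U|^2)\qquad\text{when }|U|\le\varepsilon, \tag{19}$$

where $\ell$ is a bounded nonrandom function and the implied constant is nonrandom.

Let $E_*$ denote expectation given subjects 1 and 2. These subjects contribute $O(1/n)$ to $U$, so $E_*U=O(1/n)$ and $E_*|U|^2=O(1/n)$ uniformly. By Hoeffding's inequality [5], the conditional probability that $|U|>\varepsilon$ is uniformly exponentially small in $n$. On that event we use $\rho_i\le n$, and elsewhere (19). For $i,j\in\{1,2\}$ with $W_iW_j>0$, this gives

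$$E_*\rho_i=1+O(1/n),\qquad E_*[\rho_i\rho_j]=1+O(1/n).$$

The subjects are exchangeable and $W_iZ_i\ge0$. So the first two moments of the estimate equal those of $\overline{WZ}$ up to factors $1+O(1/n)$. That is, they are

$$\{1+O(1/n)\}f_h\qquad\text{and}\qquad\{1+O(1/n)\}\{f_h^2+n^{-1}\operatorname{Var}(WZ)\}.$$

Since $h\operatorname{Var}(WZ)\to v$, these expressions and (4) prove (12).

For (13), use $\rho_1=1-U+U^2+O(|U|^3)$ on $|U|\le\varepsilon$, and condition on subject 1 alone. The conditional means of $U$, $U^2$ and $|U|^3$ are $(W_1-1)/n$, $(EW^2-1)/n+O(n^{-2})$ and $O(n^{-3/2})$, respectively. Consequently

$$E\tilde f(t)-f_h=\frac{f_h\,EW^2-E[W^2Z]}{n}+O(n^{-3/2}).$$

Finally, $EW^2=c_0/p$, and $E[W^2Z]\to c(t)f(t)/p$ by the argument preceding (14). $\square$
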